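# Platoon Length, Vehicle Order, and Stability of Platoon Centered MPC under Nonlinear Vehicle Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen, Kammara and Du proved that their model predictive control (MPC) of a platoon of $n$ vehicles is locally input-to-state stable when the drag and friction coefficients are small enough. This paper determines how small the coefficients must be as $n$ grows. We take positive weights from a compact set on which the linear model is stable, and ask for an exponentially stable steady state with a nondegenerate MPC minimizer and no active constraint.

For identical vehicles, or for the horizon $p=1$, coefficients below a constant independent of $n$ suffice. For each $p\ge2$, the admissible size is of exact order $1/n$ if the vehicles may come in any order. If their order may be chosen and all gaps have the same weights, it is of exact order $1/\sqrt n$. The lower bounds follow from a global optimality and input-to-state stability theorem with constants independent of $n$. For $p=2$, common weights and two vehicle types, an explicit quartic governs the critical length of the constraint free loop in the limit of small coefficients. For suitable weights, one different vehicle at the tail destabilizes the constrained, globally solved MPC, while the same vehicle at the front does not.

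## 1 Introduction

Platoon centered control of connected and autonomous vehicles (CAVs) computes the inputs of all vehicles from one optimization problem. The MPC formulation of [3, 2] penalizes spacing errors, relative speeds, and a ride comfort term. In [2] this term consists of the differences between the inputs of adjacent vehicles. With linear dynamics, diagonal weights and inactive constraints, the closed loop then splits into one planar system per gap, so the length of the platoon has no bearing on stability.

Shen, Kammara and Du [1] extend this approach to vehicles with aerodynamic drag and rolling friction. Their optimization problem is nonconvex for $p\ge2$. They develop a distributed scheme for its stationary points and show that the constraint free closed loop is locally input-to-state stable (ISS) when all coefficients lie below some $\mu>0$ [1, Section 6.4]. The number of vehicles is fixed in that theorem.

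Other work on heterogeneous platoons establishes stability of distributed MPC with local objectives [4, 5], or string stability of feedback laws that involve no optimization [6, 7]. Length is also known to cause trouble. Linear quadratic platoon problems can become ill-posed as $n\to\infty$ [8], and asymmetric coupling [9] or high order consensus [10] can become unstable beyond a finite size. Heterogeneous controllers can improve scalability [11]. To our knowledge, the dependence of the admissible coefficients in [1] on the length and order of the platoon has not been studied.

The difficulty comes from the comfort term. Two different vehicles need different inputs to hold the same speed, so this term does not vanish at a steady state. Its value depends on the common speed, and may be concave in that speed. With $p\ge2$ the optimizer sees this dependence. It can change the speed of the $i$th vehicle by one unit at a relative speed cost of order $1/i$, by spreading the change over all gaps ahead. Far enough down the platoon, the concavity wins. The situation resembles economic MPC, where steady operation need not be optimal [12].

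The contributions of this paper are as follows. They assume positive weights that stabilize the linear model, and a uniform constraint margin (assumptions **A.1** and **A.2**).

1. We introduce a heterogeneity index that weights each change of vehicle by its position. If the index, the initial error and the leader's acceleration are below constants independent of $n$, the constrained nonconvex MPC has a unique global minimizer, and the closed loop is ISS uniformly in $n$ (Theorem 3.1).

2. We determine the size of coefficients that guarantees a stable steady state without active constraints (Theorem 2.1). For every $p\ge2$, it is of order $1/n$ in the worst vehicle order. With common weights, it is of order $1/\sqrt n$ in the best order.

3. For $p=2$, common weights, two vehicle types and coefficients tending to zero, we reduce constraint free stability to a quartic (Theorem 5.1). When the second stage spacing weight is small, the instability also occurs with all constraints imposed and the MPC solved globally (Theorem 5.2).

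Section 2 presents the model and the main theorem. Section 3 gives the uniform stability results, and Section 4 gives the matching obstruction. Section 5 studies the critical length for $p=2$, and Section 6 concludes.

## 2 Vehicle Dynamics, MPC Model, and Stability Radii

### 2.1 Dynamics and Constraints

We use the model of [1], with the sampling time as the unit of time. The leader has position $x_0$, speed $v_0$ and acceleration $u_0$. The followers $i=1,\dots,n$ obey
$$
x_i^+=x_i+v_i+\tfrac12a_i,\qquad v_i^+=v_i+a_i,\qquad a_i=u_i-c_iv_i^2-d_i. \tag{1}
$$
The coefficients $c_i,d_i>0$ correspond to $c_{2,i}$ and $c_{3,i}g$ in [1]. The control, speed and safety constraints are
$$
a_{\min}\le u_i\le a_{\max},\quad v_{\min}\le v_i\le v_{\max},\quad x_{i-1}-x_i\ge L_0+r_0v_i-\frac{(v_i-v_{\min})^2}{2a_{\min}}, \tag{2}
$$
where $v_{\min}\ge0$.

Let $\Delta$ be the desired spacing. Put $z_i=x_{i-1}-x_i-\Delta$, $y_i=v_{i-1}-v_i$ and $\xi=(z,y)$. With $b_i=a_{i-1}-a_i$ and $a_0=u_0$,
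$$
\xi_i^+=A\xi_i+Bb_i,\qquad A=\begin{pmatrix}1&1\\0&1\end{pmatrix},\quad B=\begin{pmatrix}1/2\\1\end{pmatrix}.
$$
Let $S$ be the $n\times n$ lower triangular matrix of ones, and let $D=S^{-1}$. We write $\circ$ for the entrywise product, and squares of vectors are entrywise. Set $\hat c=Dc$ and $\hat d=Dd$.

### 2.2 The MPC Model

Superscripts denote prediction stages, during which $u_0$ is held constant. We use the *plan* $\mathbf b=(b^0,\dots,b^{p-1})$ as the decision variable. By (1), it is related to the input sequence by a diffeomorphism. Define
$$
v^s=(v_0+su_0)\mathbf 1-Sy^s,\qquad F^s=-D\big(c\circ(v^s)^2+d\big),\qquad w^s=-Du^s=b^s-u_0e_1+F^s .
$$
The MPC of [1] minimizes
$$
J(\mathbf b)=\frac12\sum_{s=1}^p\sum_{i=1}^n\Big(\alpha_{s,i}(z_i^s)^2+\beta_{s,i}(y_i^s)^2+\zeta_{s,i}(w_i^{s-1})^2\Big) \tag{3}
$$
subject to (2) at every stage, and applies $u^0$. Let $\omega_i=(\alpha_{s,i},\beta_{s,i},\zeta_{s,i})_{s=1}^p$. The weights are *common* if $\omega_i$ does not depend on $i$.

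For one gap, the terms of (3) involving $\alpha$ and $\beta$ sum to $\frac12\mathbf b^TH^0\mathbf b+\mathbf b^TG\xi$ plus a function of $\xi$. Here $H^0\in\mathbb R^{p\times p}$ and $G\in\mathbb R^{p\times2}$. Put
$$
Z=\operatorname{diag}(\zeta_1,\dots,\zeta_p),\qquad H=H^0+Z,\qquad A_c=A-B\,(1,0,\dots,0)H^{-1}G,
$$
and $(T\mathbf b)^s=\sum_{j<s}b^j$ for $0\le s<p$. The same letters denote the operators acting gap by gap on the platoon. The matrix $A_c$ is the closed loop matrix of the linear model.

We assume the following throughout.

**A.1** All $\omega_i$ lie in a fixed compact set $\Omega\subset(0,\infty)^{3p}$ on which $A_c$ is Schur stable.

**A.2** There are a compact interval $I\subset(v_{\min},v_{\max})$ and $m>0$ such that (2) holds strictly whenever $|u_i|$, $|z_i|$ and $\operatorname{dist}(v_i,I)$ are at most $m$.

In Sections 2–4, $C$ and $\kappa$ denote positive constants that may change from line to line. They depend only on $p,\Omega,I,m$ and $v_{\max}$.

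### 2.3 Stability Radii

Fix a cruising speed $V\in I$. When $v_0=V$ and $u_0=0$, every closed loop equilibrium has $y=0$ and $b^0=0$.

**Definition 2.1.** A *free steady state* is a state $(z,0)$ together with a local minimizer $\mathbf b$ of the MPC at that state, such that $b^0=0$ and no constraint is active. If $\nabla^2J(\mathbf b)\succ0$, the implicit function theorem extends $\mathbf b$ to a smooth local feedback. The platoon is *stable* if it has a free steady state with $\nabla^2J(\mathbf b)\succ0$ at which the closed loop Jacobian is Schur stable.

For given weights, define three radii. Each is the supremum of all $\mu$ such that a statement holds for every fleet of $n$ vehicles with $c_i,d_i\in(0,\mu]$:

- $\mu_n^{\rm id}$: if the vehicles are identical, the platoon is stable;
- $\mu_n^{\rm best}$: some order of the vehicles is stable;
- $\mu_n^{\rm all}$: every order of the vehicles is stable.

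**Theorem 2.1.** *Under **A.1** and **A.2**, the following hold for all sufficiently large $n$.*

*(i) $\mu_n^{\rm id}\ge\kappa$ for every $p$, and $\mu_n^{\rm all}\ge\kappa$ for $p=1$.*

*(ii) If $p\ge2$, then $\kappa/n\le\mu_n^{\rm all}\le C/n$.*

*(iii) If $p\ge2$, then $\mu_n^{\rm best}\ge\kappa/\sqrt n$. If the weights are also common, then $\mu_n^{\rm best}\le C/\sqrt n$.*

*The platoons that give the upper bounds have no free steady state.*

The proof is completed in Section 4.2.

### 2.4 Variations of the Objective Function

For $0\le s<p$, define
$$
\pi^s=\zeta_{s+1}\circ w^s,\qquad \gamma^s=2c\circ v^s,\qquad M_s=D\operatorname{diag}(\gamma^s)S,
$$
$$
h^s=M_s^T\pi^s,\qquad K_s=-2S^T\operatorname{diag}(c\circ D^T\pi^s)S.
$$
Bold letters collect the stages.

**Lemma 2.1.** *The gradient of $J$ is*
$$
\nabla J=H^0\mathbf b+G\xi+\boldsymbol\pi+T^T\mathbf h. \tag{4}
$$
*Suppose $\nabla J(\mathbf b)=0$. For any increment $\mathbf g$, let $\eta^s=\sum_{j<s}g^j$, and let $\delta\mathbf w$ be the resulting change in $\mathbf w$. Then*
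$$
2\big(J(\mathbf b+\mathbf g)-J(\mathbf b)\big)=\mathbf g^TH^0\mathbf g+\delta\mathbf w^TZ\,\delta\mathbf w+\sum_{s=1}^{p-1}\langle\eta^s,K_s\eta^s\rangle. \tag{5}
$$

*Proof.* The increment changes $y^s$ by $\eta^s$. Since drag is quadratic,
$$
\delta w^s=g^s+M_s\eta^s-D\big(c\circ(S\eta^s)^2\big).
$$
The comfort cost changes by $\langle\boldsymbol\pi,\delta\mathbf w\rangle+\frac12\delta\mathbf w^TZ\delta\mathbf w$. The terms linear in $\mathbf g$ give (4), and the remaining terms give (5). ∎

## 3 Stability Uniform in the Platoon Length

### 3.1 A Heterogeneity Index

For a scalar or vector valued sequence $x=(x_i)_{i=1}^n$, let
$$
\|x\|_*=\max\Big\{\sum_i|x_i|,\ \Big(\sum_i i\,|x_i|^2\Big)^{1/2}\Big\}.
$$
The *heterogeneity index* of the platoon is $\vartheta=\|\hat c\|_*+\|\hat d\|_*$. The weight $i$ is the one in Bargmann's bound for bound states on a half line [13].

The purpose of this norm is to control both $M_s$ and its transpose. Define
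$$
x\star y=D(Sx\circ Sy),\qquad x\diamond y=S^T(Sx\circ D^Ty).
$$

**Lemma 3.1.** *Both $\|x\star y\|_*$ and $\|x\diamond y\|_*$ are at most $2\|x\|_*\|y\|_*$.*

*Proof.* With $(Sx)_0=0$, we have
$$
(x\star y)_j=(Sx)_{j-1}y_j+x_j(Sy)_j,\qquad (x\diamond y)_j=(Sx)_{j-1}y_j+\sum_{i\ge j}x_iy_i .
$$
The inequality $\|Sx\|_\infty\le\|x\|_*$ handles every term except the last sum. As a vector, this sum is $\sum_ix_iy_i\mathbf 1_{[1,i]}$, and $\|\mathbf 1_{[1,i]}\|_*=i$. Its norm is thus at most $\sum_ii|x_i||y_i|\le\|x\|_*\|y\|_*$. ∎

### 3.2 Global Optimality and Input-to-state Stability

**Theorem 3.1.** *There are $\vartheta_0,r,C>0$ and $\varrho\in(0,1)$, independent of $n$, with the following property. Suppose $\vartheta\le\vartheta_0$ and $\|\xi(0)\|_*\le r$, and suppose $|u_0(k)|\le r$ and $v_0(k)\in I$ for all $k$. Then:*

*(i) At every time, the constrained MPC has a unique global minimizer. No constraint is active there, and $\nabla^2J\succ0$.*

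*(ii) $\|\xi(k)\|_*\le C\varrho^k\|\xi(0)\|_*+C\big(\sup_j|u_0(j)|+\vartheta\big)$ for all $k$.*

*(iii) The platoon is stable.*

*Proof.* **A stationary plan.** Put $\hat v^s=Dv^s=(v_0+su_0)e_1-y^s$. Then
$$
F^s=-\hat c\star\hat v^s\star\hat v^s-\hat d,\qquad h^s=2(\hat c\star\hat v^s)\diamond\pi^s,\qquad K_s\eta=-2(\hat c\star\eta)\diamond\pi^s .
$$
With $\mathbf e=(e_1,\dots,e_1)$, equation (4) reads
$$
\nabla J=H\mathbf b+G\xi-u_0Z\mathbf e+\mathcal N,\qquad \mathcal N=Z\mathbf F+T^T\mathbf h .
$$
The map $\mathcal N$ is built from $\star$, $\diamond$ and bounded gapwise operators, and each of its terms contains $\hat c$ or $\hat d$. Suppose that $\|\mathbf b\|_*,\|\xi\|_*,|u_0|,\vartheta\le1$. By Lemma 3.1, the vector $\mathcal N$, its derivative in $(\mathbf b,\xi)$, and the operators $K_s$ all have norm at most $C\vartheta$ with respect to $\|\cdot\|_*$.

Now let $\|\xi\|_*,|u_0|,\vartheta\le r_1$ for a small constant $r_1$. The map $\mathbf b\mapsto-H^{-1}(G\xi-u_0Z\mathbf e+\mathcal N)$ is a contraction of the unit ball. Its fixed point $\mathbf b_*$ is stationary, depends smoothly on $\xi$, and satisfies
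$$
\|\mathbf b_*+H^{-1}G\xi\|_*\le C(|u_0|+\vartheta),\qquad \|\partial_\xi\mathbf b_*+H^{-1}G\|_*\le C\vartheta. \tag{6}
$$

**Proof of the properties in (i).** The matrices $K_s$ and $\nabla^2J-H$ are symmetric. Their Euclidean norms therefore equal their spectral radii, which are at most $C\vartheta$. In particular, $\nabla^2J(\mathbf b_*)\succ0$ when $r_1$ is small.

By **A.1**, $\mathbf g^TH^0\mathbf g\ge\kappa\sum_{s=1}^p\|\eta^s\|_2^2$. Hence the right side of (5) is positive for every $\mathbf g\ne0$. Thus $\mathbf b_*$ is the unique minimizer of $J$ on all of $\mathbb R^{np}$.

Along this plan, $z^s,y^s,w^s$ have norm at most $Cr_1$. Since $u^s=-Sw^s$ and $\|Sx\|_\infty\le\|x\|_*$, assumption **A.2** shows that all constraints are strict when $r_1$ is small.

**The closed loop.** By compactness, $\|A_c(\omega)^k\|\le C\varrho^k$ on $\Omega$ for some $\varrho<1$. The norm $|\xi|_\sharp=\sup_{k\ge0}\varrho^{-k}\|A_c^k\xi\|_*$ satisfies $\|\xi\|_*\le|\xi|_\sharp\le C\|\xi\|_*$. On the ball $|\xi|_\sharp\le r_1$, (6) gives
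$$
|\xi^+|_\sharp\le\varrho|\xi|_\sharp+C(|u_0|+\vartheta).
$$
For small $r$ and $\vartheta_0$, this ball is invariant and contains $\xi(0)$. This proves (i) at every time, and iteration proves (ii).

For a leader at constant speed $V$, the Jacobian on the ball has norm at most $\varrho+C\vartheta<1$. The closed loop map thus has a fixed point with a Schur stable Jacobian, which proves (iii). ∎

### 3.3 The One-step Horizon

**Proposition 3.1.** *If $p=1$, there is $\kappa>0$ such that every platoon with $\max_i\{c_i,d_i\}\le\kappa$ is stable.*

*Proof.* Let $v_0=V$ and $u_0=0$. The objective is quadratic with Hessian $H$, and its minimizer is $b^0=-H^{-1}(G\xi+ZF^0)$. As in [1, Section 7.3], the steady state has $z_i=-2\zeta_{1,i}F_i^0/\alpha_{1,i}$ and $u_i=c_iV^2+d_i$. It is free by **A.2** when $\kappa$ is small.

The matrix $\partial F^0/\partial y=M_0$ is lower triangular with diagonal entries $2Vc_i$. The closed loop Jacobian is therefore block lower triangular, with diagonal blocks $A_c(\omega_i)+O(c_i)$. These are Schur stable for small $\kappa$, by compactness of $\Omega$. ∎

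## 4 Loss of Free Steady States in Long Platoons

In this section $p\ge2$. We derive a necessary condition for a free steady state that remains valid when $\vartheta$ is large.

### 4.1 A Second Order Necessary Condition

We first consider a single gap.

**Lemma 4.1.** *For $\omega\in\Omega$ and $\mathbf f,\mathbf h\in\mathbb R^p$, the system*
$$
H^0\mathbf b+G(z,0)^T+\boldsymbol\pi+T^T\mathbf h=0,\qquad \boldsymbol\pi=Z(\mathbf b+\mathbf f),\qquad b^0=0 \tag{7}
$$
*has a unique solution $(z,\mathbf b,\boldsymbol\pi)$. It is linear in $(\mathbf f,\mathbf h)$, with coefficients that are bounded and Lipschitz on $\Omega$. Write $\boldsymbol\pi=R_1(\omega)\mathbf f+R_2(\omega)\mathbf h$ and $(\rho^0,\dots,\rho^{p-1})^T=R_1(\omega)\mathbf 1$. Then*
$$
\max_{1\le s<p}|\rho^s(\omega)|\ge\kappa\qquad\text{for all }\omega\in\Omega .
$$

*Proof.* A nonzero solution of the homogeneous system would make $(z,0)$ a nonzero fixed vector of $A_c$, contrary to **A.1**. So the square system (7) is invertible. Its inverse is smooth near the compact set $\Omega$, which proves the first two assertions.

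By compactness, it remains to exclude $\pi^1=\dots=\pi^{p-1}=0$ when $\mathbf f=\mathbf 1$ and $\mathbf h=0$. In that case $b^j=-1$ for $j\ge1$. Hence $y^s=-(s-1)$ and $z^s=z-(s-1)^2/2$ for $1\le s\le p$. The $j$th equation of (7) is
$$
\pi^j+\sum_{s>j}\big[(s-j-\tfrac12)\alpha_sz^s+\beta_sy^s\big]=0 .
$$
For $j=p-1$ it gives $z^p>0$, so every $z^s$ is positive. Subtracting the equation for $j=1$ from that for $j=0$ gives
$$
\zeta_1+\tfrac12\alpha_1z^1+\sum_{s\ge2}\alpha_sz^s=0,
$$
a contradiction. ∎

Define
$$
\|x\|_W=\sum_ii^2|x_i|,\qquad \bar c=\max_ic_i,\qquad \delta=\bar c\Big(1+\sum_{i<n}|\omega_{i+1}-\omega_i|\Big)+n\bar c^{\,2}.
$$

**Proposition 4.1.** *There is $\delta_0>0$, independent of $n$, such that if $\delta\le\delta_0$ and a free steady state exists, then for $1\le s<p$,*
$$
-\sum_ii^2\rho^s(\omega_i)\,\hat c_i\hat d_i\le Cn+C\bar c\Big(\|\hat c\|_W+\delta\|\hat d\|_W+\sum_ii|\hat d_i|\Big). \tag{8}
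$$

*Proof.* We use the elementary bounds $\|D^Tx\|_W\le2\|x\|_W$ and $\|S^Tx\|_W\le n\|x\|_W$. The speed constraints give $|\gamma_i^s|\le C\bar c$.

**Estimates for the plan.** Put $\psi^s=D^T\pi^s$, so that $h^s=S^T(\gamma^s\circ\psi^s)$. It follows that
$$
\|D^T\mathbf h\|_W\le C\bar c\|\boldsymbol\psi\|_W,\qquad \max_ii^2|\mathbf h_i|\le C\bar c\|\boldsymbol\psi\|_W,\qquad \|\mathbf h\|_W\le Cn\bar c\|\boldsymbol\psi\|_W. \tag{9}
$$
By (4), each gap satisfies (7) with data $(\mathbf F_i,\mathbf h_i)$. Therefore
$$
\boldsymbol\psi=D^T(R_1\mathbf F)+D^T(R_2\mathbf h).
$$
The $i$th entry of the last term is
$$
R_2(\omega_i)(D^T\mathbf h)_i+\big(R_2(\omega_i)-R_2(\omega_{i+1})\big)\mathbf h_{i+1},
$$
with the second summand absent for $i=n$. By (9), $\|D^T(R_2\mathbf h)\|_W\le C\delta\|\boldsymbol\psi\|_W$. For small $\delta_0$, we obtain $\|\boldsymbol\psi\|_W\le C\|\mathbf F\|_W$. Since $\mathbf y=T\mathbf b$, Lemma 4.1 and (9) now give
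$$
\bar c\|\mathbf y\|_W\le C\bar c\big(\|\mathbf F\|_W+\|\mathbf h\|_W\big)\le C\delta\|\mathbf F\|_W .
$$

The speed constraints also give
$$
|F_i^s+\hat d_i|+|(D\gamma^s)_i|\le C\big(|\hat c_i|+\bar c\,|y_i^s|\big).
$$
Combining the last two displays and decreasing $\delta_0$ yields $\|\mathbf F\|_W\le C(\|\hat c\|_W+\|\hat d\|_W)$. Put $X=\|\hat c\|_W+\delta\|\hat d\|_W$, and write $\rho^s$ for the vector $(\rho^s(\omega_i))_i$. Substituting back gives
$$
\|D\gamma^s\|_W\le CX,\qquad \|\psi^s+D^T(\rho^s\circ\hat d)\|_W\le CX. \tag{10}
$$

**A test direction.** Take $g^{s-1}=\mathbf 1$, $g^s=-\mathbf 1$, and all other stages zero. Then $\eta^s=\mathbf 1$, and $\eta^j=0$ for $j\ne s$. The second derivative of $J$ in this direction is nonnegative, so (5) gives
$$
-\langle\mathbf 1,K_s\mathbf 1\rangle\le Cn+C\|M_s\mathbf 1\|_2^2 .
$$
Since $(M_s\mathbf 1)_i=\gamma_{i-1}^s+i(D\gamma^s)_i$, where $\gamma_0^s=0$, (10) bounds the right side by $Cn+C\bar cX$. For the left side, (10) and summation by parts give, with $c_0=0$,
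$$
-\langle\mathbf 1,K_s\mathbf 1\rangle=2\sum_ii^2c_i\psi_i^s
=-2\sum_i\rho^s(\omega_i)\hat d_i\big(i^2\hat c_i+(2i-1)c_{i-1}\big)+O(\bar cX).
$$
This proves (8). ∎

**Remark 4.1.** Feasibility is used only to bound the speeds $v^0,\dots,v^{p-1}$. For $p=2$ these all equal $V\mathbf 1$, so the obstruction persists when (2) is removed.

### 4.2 Proof of Theorem 2.1

**Lower bounds.** Let all coefficients lie in $(0,\mu]$. Identical vehicles have $\vartheta\le2\mu$. Every platoon has $\vartheta\le2n\mu$, because $\|x\|_*\le n\|x\|_\infty$. Theorem 3.1 and Proposition 3.1 give (i) and the lower bound in (ii).

For (iii) we use the space-filling curve order of Platzman and Bartholdi [14]. Let $\Phi:[0,1]\to[0,1]^2$ be the Hilbert curve, which is onto and Hölder continuous with exponent $1/2$. Choose a preimage of each point $(c_i,d_i)/\mu$, and sort the vehicles by these preimages. The preimage increments sum to at most one, so $\|\hat c\|_2^2+\|\hat d\|_2^2\le C\mu^2$. Since $\|x\|_*\le\sqrt n\|x\|_2$, we get $\vartheta\le C\sqrt n\,\mu$, and Theorem 3.1 applies.

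**Upper bound in (ii).** By Lemma 4.1, some $s\in\{1,\dots,p-1\}$ satisfies
$$
\sum_{3\mid i}i^2|\rho^s(\omega_i)|\ge\kappa n^3.
$$
For a large constant $L$, put $c_\circ=1/(n\sqrt L)$ and $d_\circ=L/n$. Define
$$
c_i=\begin{cases}(2-\operatorname{sgn}\rho^s(\omega_i))\,c_\circ,&3\mid i,\\2c_\circ,&\text{otherwise},\end{cases}
\qquad
d_i=\begin{cases}d_\circ,&i\equiv2\pmod 3,\\2d_\circ,&\text{otherwise}.\end{cases}
$$
For $i\ge2$, the product $\hat c_i\hat d_i$ equals $-\operatorname{sgn}\rho^s(\omega_i)\,c_\circ d_\circ$ when $3\mid i$, and vanishes otherwise. So the left side of (8) is at least $\kappa n^3c_\circ d_\circ$ for large $n$.

Also $\delta\le CL^{-1/2}$, so Proposition 4.1 applies for large $L$. If a free steady state existed, dividing (8) by $n^3c_\circ d_\circ$ would give
$$
\kappa\le C\Big(\frac1{n^2c_\circ d_\circ}+\frac{c_\circ}{d_\circ}+\delta+\frac1n\Big)\le C\big(L^{-1/2}+n^{-1}\big).
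$$
This fails for a fixed large $L$ and all large $n$. Hence $\mu_n^{\rm all}\le2L/n$.

**Upper bound in (iii).** The weights are common, so we may fix $s\ge1$ with $|\rho^s|\ge\kappa$. Put $c_\circ=1/\sqrt{Ln}$ and $d_\circ=L/\sqrt n$. Take $\lfloor n/2\rfloor$ vehicles of one type and $\lceil n/2\rceil$ of another, where the types are

- $(2c_\circ,d_\circ)$ and $(c_\circ,2d_\circ)$ if $\rho^s>0$;
- $(c_\circ,d_\circ)$ and $(2c_\circ,2d_\circ)$ if $\rho^s<0$.

Consider any order of this fleet. Call $i\ge2$ an *interface* if vehicles $i-1$ and $i$ have different types. Let $\mathcal I$ be the set of interfaces, and put $\Sigma=\sum_{i\in\mathcal I}i^2$. The last interface has index at least $n/2$, so $\Sigma\ge n^2/4$.

The left side of (8) is at least $|\rho^s|c_\circ d_\circ(\Sigma-4)$. On the right side, $\delta\le CL^{-1/2}$ and
$$
\|\hat c\|_W\le c_\circ(\Sigma+2),\qquad \|\hat d\|_W\le d_\circ(\Sigma+2),\qquad \sum_ii|\hat d_i|\le d_\circ\big(2+\sqrt{n\Sigma}\big).
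$$
Dividing (8) by $c_\circ d_\circ\Sigma$ would give $\kappa\le C(L^{-1/2}+n^{-1/2})$. Thus, for a fixed large $L$ and all large $n$, no order has a free steady state. Hence $\mu_n^{\rm best}\le2L/\sqrt n$. ∎

## 5 Critical Platoon Length for the Two-step Horizon

Section 4 shows that a steady plan eventually ceases to be a local minimizer. We now show that the closed loop can become unstable while the plan is still optimal. Throughout this section, $p=2$, the weights $\alpha_s,\beta_s,\zeta_s$ are common, $v_0=V$ and $u_0=0$. The constraints are removed until Section 5.3, as in the stability analysis of [1].

### 5.1 Reduction to a Quartic

Put $\ell_j=j\alpha_2/4+\beta_2$ for $j=1,2,3$, and let $E=\ell_1+\zeta_2$ and $\theta=\zeta_2/E$. Define
$$
k_1=\frac{\alpha_1+3\alpha_2}2-\frac{\alpha_2\ell_3}{2E},\qquad k_2=\beta_1+\frac{3\alpha_2}2+\beta_2-\frac{\ell_2\ell_3}E,\qquad k_0=\frac{k_1}2+k_2+\zeta_1,
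$$
$$
q=\frac{\theta\alpha_2}{2k_1},\qquad \rho=\theta\ell_1+q(\zeta_1-\theta\ell_3)=\frac{\theta}{2k_1}\big(\alpha_1\ell_1+2\alpha_2\beta_2+\alpha_2\zeta_1\big).
$$
Since $E>\ell_1$, we have $k_1>\alpha_1/2$ and $k_2>\beta_1$. In particular, $\rho>0$.

Let $F(y)=-D(c\circ(V\mathbf 1-Sy)^2+d)$. The objective is quadratic in $b^1$, with minimizer
$$
b^1=-E^{-1}\big(\tfrac12\alpha_2z^1+\ell_2y^1+\zeta_2F(y^1)\big). \tag{11}
$$
After substituting (11), stationarity in $b^0$ becomes
$$
\begin{gathered}
k_1z^1+k_2y^1+\zeta_1\big(b^0+F(y)\big)-\theta\ell_3F(y^1)+F'(y^1)^T\pi=0,\\
\pi=\pi^1=\theta\big(\ell_1F(y^1)-\tfrac12\alpha_2z^1-\ell_2y^1\big).
\end{gathered} \tag{12}
$$
Let $\Gamma=2V\operatorname{diag}(c)$ and $M=F'(0)=D\Gamma S$. At $y=b^0=0$, eliminating $z$ gives $\pi=\rho F(0)+qM^T\pi$. When $2qV\bar c<1$, there is thus exactly one steady solution of (12), given by
$$
D^T\pi=\rho(I-q\Gamma)^{-1}D^TF(0),\qquad k_1z=-(\zeta_1-\theta\ell_3)F(0)-M^T\pi. \tag{13}
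$$
With $K=K_1$, the linearization of (12) about this solution is
$$
k_1z^1+k_2y^1+\zeta_1(b^0+My)-\theta\ell_3My^1+\theta M^T\big(\ell_1My^1-\tfrac12\alpha_2z^1-\ell_2y^1\big)+Ky^1=0. \tag{14}
$$
The coefficient of $b^0$ in (14) is
$$
\mathcal H=k_0I-\theta\ell_3(M+M^T)+\theta\ell_1M^TM+K.
$$
It is a Schur complement of $\nabla^2J$, and $\nabla^2J\succ0$ if and only if $\mathcal H\succ0$.

Consider two vehicle types $\varepsilon(c',d')$ and $\varepsilon(c'',d'')$, where the four positive numbers are fixed. Put $\chi=c''-c'$ and $\phi=d''-d'$. Define
$$
\begin{aligned}
P(\lambda)&=\tfrac12k_1\lambda(\lambda+1)+k_2\lambda(\lambda-1)+\zeta_1(\lambda-1)^2,\\
U(\lambda)&=2\rho\chi(\chi V^2+\phi)P(\lambda)+4\theta V^2\chi^2\big[\ell_1P(\lambda)+(\zeta_1-\theta\ell_3\lambda)(\ell_3\lambda-\ell_1)\big],\\
P_t(\lambda)&=P(\lambda)^2+t\,\lambda(\lambda-1)U(\lambda).
\end{aligned}
$$
Let $t_*$ be the infimum of all $t\ge0$ for which $P_t$ has a root with $|\lambda|\ge1$. Define $t^*$ in the same way with $|\lambda|>1$. The two differ only if a root touches the unit circle without crossing it.

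**Lemma 5.1.**

*(i) $0<t_*\le t^*$, and the coefficient of $\lambda^4$ in $P_t$ is at least $k_1^2/16$ for $0\le t<t^*$.*

*(ii) If $\chi(3V^2\chi+\phi)<0$, then $t^*<\infty$.*

*(iii) If $\chi\to0$ with $\chi\phi=-1$, then both $t_*$ and $t^*$ converge to*
$$
t_0=\frac{k_2+\min\{k_1/2,\,2\zeta_1\}}{2\rho}.
$$
*For each $t\in(t_0,k_0/(2\rho))$ and small enough $\chi$, the quartic $P_t$ has positive leading coefficient and a root with $|\lambda|>1$.*

*Proof.* The quadratic $P(\lambda)-2\rho t\lambda(\lambda-1)$ has leading coefficient $k_0-2\rho t$ and constant term $\zeta_1$. Its values at $1$ and $-1$ are $k_1$ and $2(k_2-2\rho t)+4\zeta_1$. By the Jury criterion, it is Schur stable for $0\le t<t_0$. For $t_0<t<k_0/(2\rho)$, either the product of its roots exceeds one or it has a root below $-1$.

(i) The case $t=0$ shows that $P$ is Schur stable, so $t_*>0$. Since $P_t(1)=k_1^2$, the leading coefficient cannot lie in $(0,k_1^2/16)$ while all roots lie in the closed unit disc. This coefficient is continuous in $t$ and positive at $t=0$.

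(ii) Direct substitution gives $U(1)=2\rho k_1\chi(3V^2\chi+\phi)<0$. Fix $\lambda_1>1$ with $U(\lambda_1)<0$. For large $t$, we have $P_t(\lambda_1)<0<P_t(1)$.

(iii) In this limit, $P_t\to P\cdot(P-2\rho t\lambda(\lambda-1))$ uniformly for bounded $t$. The claim follows from the first paragraph and continuity of roots. ∎

The condition in (ii) says that the squared difference of the two resistances, $(\chi v^2+\phi)^2$, has negative second derivative at the cruising speed.

### 5.2 Dependence on the Vehicle Order

Let $\Lambda$ be the largest eigenvalue of the matrix $[\min(i,j)]_{i,j\in\mathcal I}$, where $\mathcal I$ is the set of interfaces. Put $\Lambda=0$ if there are none.

**Theorem 5.1.** *Consider the constraint free MPC along a sequence of two-type platoons with $\varepsilon\to0$ and $\varepsilon^2\Lambda\to t<\infty$.*

*(i) If $t<t_*$, the platoons are eventually stable.*

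*(ii) Suppose that $P_t$ has positive $\lambda^4$ coefficient and a root with $|\lambda|>1$, and that $\varepsilon^2\sum_{i\in\mathcal I}i$ is bounded. Then eventually the unique steady state (13) has $\nabla^2J\succ0$, and its closed loop Jacobian has an eigenvalue of modulus greater than one.*

*Proof.* All operator estimates below are Euclidean and uniform along the sequence. Exchanging the types does not change $P_t$, so assume that vehicle 1 has the first type. Let $\sigma\in\{0,1\}^n$ indicate the second type, and put $R=\operatorname{diag}(D\sigma)S$. Since $(SS^T)_{ij}=\min(i,j)$,
$$
\|R\|^2=\Lambda,\qquad \operatorname{tr}R^TR=\sum_{i\in\mathcal I}i.
$$

**Approximation of $M$.** The matrix $\Pi=D\operatorname{diag}(\sigma)S$ is idempotent and equals $\operatorname{diag}(\sigma_{i-1})+R$, with $\sigma_0=0$. Let $\Pi_0$ be the orthogonal projection onto its range, and put $N=\Pi-\Pi_0$. Then $N^2=0$ and $\|N-R\|\le2$. Moreover,
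$$
M=2V\varepsilon(c'I+\chi\Pi)=2V\chi\,\varepsilon N+O(\varepsilon). \tag{15}
$$

**Approximation of $K$.** Put $f=V^2c+d$, $\tilde c_i=c_i/(1-2qVc_i)$, $\tilde c_0=0$, and $Y=Sy$. By (13),
$$
\langle y,Ky\rangle=2\rho\sum_i(Df)_i\big[(D\tilde c)_iY_i^2+\tilde c_{i-1}y_i(2Y_i-y_i)\big].
$$
Only $i=1$ and the interfaces contribute. At an interface,
$$
(Df)_i(D\tilde c)_i=\varepsilon^2\chi(\chi V^2+\phi)+O(\varepsilon^3).
$$
The remaining terms total $O(\varepsilon^2)(\|y\|^2+\|y\|\|Ry\|)$. As $\varepsilon\|R\|$ is bounded,
$$
K=2\rho\chi(\chi V^2+\phi)\,\varepsilon^2N^TN+O(\varepsilon). \tag{16}
$$

**The comparison system.** Drop the errors in (15) and (16). Since $N^2=0$, the left and right singular vectors belonging to the nonzero singular values $\nu_j$ together form an orthonormal set. Thus $N$ is orthogonally similar to a direct sum of scalar zeros and blocks $\nu_j\left(\begin{smallmatrix}0&0\\1&0\end{smallmatrix}\right)$. Equation (14) splits accordingly. Put $t^{(j)}=\varepsilon^2\nu_j^2$. The largest of these is $\varepsilon^2\|N\|^2$, which tends to $t$.

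A closed loop eigenvector with eigenvalue $\lambda\ne1$ satisfies $b^0=(\lambda-1)y$ and $z=\frac{\lambda+1}{2(\lambda-1)}y$. Multiplying (14) by $\lambda-1$ gives
$$
\Big[P(\lambda)I+(\lambda-1)(\zeta_1-\theta\ell_3\lambda)M-\theta\lambda(\ell_3\lambda-\ell_1)M^T+\lambda(\lambda-1)(\theta\ell_1M^TM+K)\Big]y=0 .
$$
On a scalar block, the determinant is $P$. On the $j$th block, it is $P_{t^{(j)}}$. The value $\lambda=1$ is not an eigenvalue, since $k_1I-\frac12\theta\alpha_2M^T$ is invertible for nilpotent $M$.

The $j$th block of $\mathcal H$ has lower right entry $k_0$, and its determinant is the $\lambda^4$ coefficient of $P_{t^{(j)}}$. This coefficient is affine in $t^{(j)}$. In both cases of the theorem, it is positive on $[0,t]$. So $\mathcal H$ is eventually uniformly positive definite, in the comparison system and in the true one. The two Jacobians therefore differ by $O(\varepsilon)$.

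**Proof of (i).** The comparison blocks lie in a compact family of Schur stable matrices. Their resolvents are uniformly bounded on $|\lambda|\ge1$, so an $O(\varepsilon)$ perturbation creates no eigenvalue there.

**Proof of (ii).** Fix $t'\in(0,t_*)$. The trace bound and $\|N-R\|\le2$ imply that only boundedly many $t^{(j)}$ exceed $t'$. From any subsequence, extract a further one along which their number is constant and they converge. One limit is $t$.

Draw a small circle in $\{|\lambda|>1\}$ around an unstable root of $P_t$, avoiding the eigenvalues of these finitely many limit blocks. The comparison resolvent is uniformly bounded on this circle. Its nonzero spectral projection therefore persists under the $O(\varepsilon)$ perturbation. Since the subsequence was arbitrary, (ii) follows. ∎

**Corollary 5.1.** *Suppose $t^*<\infty$, and let $n_\varepsilon$ be the least length at which the constraint free platoon is not stable. As $\varepsilon\to0$:*

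*(i) If the types alternate, every limit point of $\varepsilon n_\varepsilon$ in $[0,\infty]$ lies in $[\frac\pi2\sqrt{t_*},\frac\pi2\sqrt{t^*}]$.*

*(ii) If only the last vehicle has the second type, every limit point of $\varepsilon^2n_\varepsilon$ in $[0,\infty]$ lies in $[t_*,t^*]$.*

*Proof.* In the first case, $\|R\|$ differs by at most one from $\|S\|=1/(2\sin\frac{\pi}{4n+2})$, so $\Lambda\sim4n^2/\pi^2$. In the second case, $\Lambda=n$. In both, $\sum_{i\in\mathcal I}i=O(\Lambda)$. Theorem 5.1(i) gives the lower bounds. By Lemma 5.1(i), Theorem 5.1(ii) applies at values of $t$ arbitrarily close to $t^*$, which gives the upper bounds. ∎

**Remark 5.1.** For unit weights, $k_1=29/18$, $k_2=7/3$, $\rho=17/29$ and $t_0\approx2.68$. Let $\Delta c$ and $\Delta d$ be the actual differences between the types. In the regime of Lemma 5.1(iii), an alternating platoon has critical length about $2.57/\sqrt{|\Delta c\,\Delta d|}$. The parameter ranges in [1] have $|\Delta c\,\Delta d|<2\times10^{-5}$. This suggests lengths of several hundred or more, consistent with the good performance reported there for $n=10$.

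### 5.3 Instability of the Constrained, Globally Solved MPC

**Theorem 5.2.** *Let $p=2$, impose (2), and fix common weights $\alpha_1,\beta_1,\zeta_1,\beta_2,\zeta_2>0$. For every sufficiently small $\alpha_2>0$, there are two vehicle types, with coefficients proportional to $n^{-1/2}$, such that the following hold for all large $n$.*

*(i) The platoon of $n-1$ vehicles of the first type followed by one of the second has a free steady state. Near this state, the constrained MPC has a unique global minimizer, which is smooth in the state. The closed loop Jacobian has an eigenvalue of modulus greater than one.*

*(ii) Moving the last vehicle to position 1 makes the platoon stable.*

*Proof.* The ratio $k_0/(Ek_1)$ stays bounded as $\alpha_2\to0$. Take $\alpha_2$ so small that
$$
11\alpha_2Vk_0/(Ek_1)<m/2.
$$
Fix $t\in(t_0,k_0/(2\rho))$ and put $\varepsilon=\sqrt{t/n}$. Use the types $\varepsilon(\chi,2/\chi)$ and $\varepsilon(2\chi,1/\chi)$, where $\chi\in(0,1/V]$ is a small constant. Then $\chi\phi=-1$ and $\varepsilon^2\Lambda=t$.

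By Lemma 5.1(iii) and Theorem 5.1(ii), the steady state (13) has a positive definite Hessian and an unstable eigenvalue. We show that its plan $\mathbf b$ is strictly feasible and globally optimal.

**Feasibility.** We have $\|F(0)\|_1\le5\varepsilon/\chi$. By (13), $\|D^T\pi\|_1\le11\rho\varepsilon/\chi$ for large $n$. Hence
$$
\|M^T\pi\|_\infty\le\|\Gamma D^T\pi\|_1\le44V\rho\varepsilon^2\le22Vk_0/n.
$$
Equations (13) and (11) now give $\|z\|_\infty\to0$ and
$$
\|b^1\|_1\le11\alpha_2Vk_0/(Ek_1)+o(1).
$$
The plan has $u^0=f$, $u^1=f-Sb^1$, $v^1=V\mathbf 1$, $v^2=V\mathbf 1-Sb^1$, $z^1=z$ and $z^2=z+b^1/2$. Since $\|f\|_\infty\to0$, it is strictly feasible by **A.2**.

**Global optimality.** Let $\mathbf b+\mathbf g$ be any feasible plan, with first stage speeds $v=V\mathbf 1-Sg^0$. The change in $F^1$ is
$$
\delta F_i=-\hat c_i(v_i^2-V^2)-c_{i-1}(v_i^2-v_{i-1}^2).
$$
The speed constraints imply $\|\delta F\|_2\le2v_{\max}(\chi\sqrt t+o(1))\|g^0\|_2$. By (16), $K\succeq-(2\rho t+o(1))I$. Since $\delta\mathbf w=(g^0,g^1+\delta F)$, identity (5) yields
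$$
2\big(J(\mathbf b+\mathbf g)-J(\mathbf b)\big)\ge\mathbf g^TH\mathbf g-2\rho t\|g^0\|_2^2-(C\chi+o(1))\|\mathbf g\|_2^2,
$$
with $C$ independent of $\chi$ and $n$. On each gap, the Schur complement of $H$ onto $g^0$ is $k_0>2\rho t$. The right side is therefore positive for $\mathbf g\ne0$, once $\chi$ is small and $n$ is large.

**Nearby states.** Fix such an $n$. The plan $\mathbf b$ remains feasible at nearby states, and the inputs range over a compact box. Global minimizers thus exist and converge to $\mathbf b$ as the state tends to the steady state. They are then interior stationary points, so they coincide with the unique branch given by the implicit function theorem. This proves (i).

With the different vehicle in position 1, $\hat c$ and $\hat d$ are supported on $\{1,2\}$. Hence $\vartheta=O(n^{-1/2})$, and Theorem 3.1 proves (ii). ∎

## 6 Conclusion

For $p\ge2$, no bound on drag and friction that is independent of the platoon length guarantees a stable free steady state for the MPC of [1]. The admissible size is of order $1/n$ for arbitrary vehicle orders. With common weights, reordering raises it to order $1/\sqrt n$ and no further. A small heterogeneity index gives global optimality near the desired formation and local input-to-state stability at every length.

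The obstruction lies in the comfort term. If that term penalizes differences of the actual accelerations $a_i$ in place of the inputs $u_i$, then $F^s$ disappears from (3), and the constraint free closed loop matrix is $A_c$ for every fleet.

Three questions are left open: what the constrained loop does once no free steady state exists, whether the upper bound on $\mu_n^{\rm best}$ holds for arbitrary position dependent weights, and whether $t_*=t^*$ for all parameters.

## References

[1] J. Shen, E. K. H. Kammara, and L. Du. Nonconvex, fully distributed optimization based CAV platooning control under nonlinear vehicle dynamics. *IEEE Trans. Intell. Transp. Syst.*, 23(11):20506–20521, 2022. Section numbers refer to the preprint arXiv:2104.08713.

[2] J. Shen, E. K. H. Kammara, and L. Du. Fully distributed optimization-based CAV platooning control under linear vehicle dynamics. *Transportation Science*, 56(2):381–403, 2022.

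[3] S. Gong, J. Shen, and L. Du. Constrained optimization and distributed computation based car following control of a connected and autonomous vehicle platoon. *Transportation Research Part B*, 94:314–334, 2016.

[4] Y. Zheng, S. E. Li, K. Li, F. Borrelli, and J. K. Hedrick. Distributed model predictive control for heterogeneous vehicle platoons under unidirectional topologies. arXiv:1603.03225.

[5] M. H. Shaham and T. Padir. Distributed model predictive control for heterogeneous platoons with affine spacing policies and arbitrary communication topologies. arXiv:2404.12441.

[6] J. Monteil, G. Russo, and R. Shorten. On $\mathcal L_\infty$ string stability of nonlinear bidirectional asymmetric heterogeneous platoon systems. arXiv:1801.07564.

[7] T. Berger and B. Besselink. String stability and guaranteed safety via funnel cruise control for vehicle platoons. arXiv:2405.07262.

[8] M. R. Jovanović and B. Bamieh. On the ill-posedness of certain vehicular platoon control problems. *IEEE Trans. Automat. Control*, 50(9):1307–1321, 2005.

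[9] I. Herman, S. Knorn, and A. Ahlén. Disturbance scaling in bidirectional vehicle platoons with different asymmetry in position and velocity coupling. arXiv:1604.00868.

[10] E. Tegling, B. Bamieh, and H. Sandberg. Scale fragilities in localized consensus dynamics. *Automatica*, 153:111046, 2023.

[11] R. Pates. Exploiting heterogeneity in the decentralised control of platoons. arXiv:2406.07271.

[12] D. Angeli, R. Amrit, and J. B. Rawlings. On average performance and stability of economic model predictive control. *IEEE Trans. Automat. Control*, 57(7):1615–1626, 2012.

[13] V. Bargmann. On the number of bound states in a central field of force. *Proc. Natl. Acad. Sci. USA*, 38:961–966, 1952.

[14] L. K. Platzman and J. J. Bartholdi III. Spacefilling curves and the planar travelling salesman problem. *J. ACM*, 36(4):719–737, 1989.
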